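# Lower bounds for total variation penalties in threshold classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-category classification with a feature $X\in[0,1]$. The estimator minimizes the empirical $L_1$ loss plus $\lambda$ times the total variation of the $(m-1)$th derivative. Suppose that $X$ has a bounded density, that the Bayes rule has finitely many thresholds, and that $P(Y=1|X)$ stays away from $1/2$. We show that a suitable $\lambda$ gives the rate $((\log n)/n)^{m/(2m-1)}$. Our main result is that for $m\ge2$ this exponent cannot be improved. There is a fixed distribution with one threshold under which, with probability tending to one, the excess misclassification error is at least $cn^{-m/(2m-1)}/\log^2n$ for all $\lambda>0$ simultaneously. The worst-case rate therefore deteriorates as $m$ grows. Both results extend to general margin exponents. For $m\ge 2$ we also find the exact order of the best attainable $L_1$ excess risk when the density and the margin are comparable to powers of the distance to one point. This requires a threshold elsewhere and a noise level bounded away from zero.

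*2020 Mathematics Subject Classification:* Primary 62G05, secondary 62G20, 62H30.

*Key words:* Classification, total variation penalty, hinge loss, thresholds, margin condition, individual lower bounds.

## 1 Introduction

In regression, penalties on the total variation of a derivative are valued because one tuning parameter serves both the rough and the smooth parts of a curve, see [MvdG97], [Tib14], [GLCS20] and [OvdG21]. This paper shows that in classification with the $L_1$ loss, such penalties of order two or more lack this property, and it determines the loss in the rate.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in[0,1]\times\{-1,1\}$. The feature $X$ has distribution $G$ with density $g$, and $f_0(x):=2P(Y=1|X=x)-1$. We assume that the Bayes rule $h_0:=\operatorname{sign}f_0$ is a step function. Its finitely many sign changes in $(0,1)$ are called thresholds. For $m\ge1$ and $\lambda>0$, we study the minimizers over $h:[0,1]\to[-1,1]$ of

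$$L_n(h)+\lambda T(h),\qquad L_n(h):=\frac1n\sum_{i=1}^n|1-Y_ih(X_i)|,\quad T(h):=TV(h^{(m-1)}).\tag{1.1}$$

The $L_1$ excess risk and the excess misclassification error are

$$\Delta(h):=\int|h-h_0|\,|f_0|\,dG,\qquad \mathcal E(h):=\int_{\{\operatorname{sign}h\ne h_0\}}|f_0|\,dG\le\Delta(h).$$

Mohammadi [Moh06] treats two penalties under the assumption $|f_0|\ge\eta>0$. A penalty on the number of thresholds gives the rate $(\log n)/n$, and she accompanies this by a lower bound. For (1.1), her Corollary 4.2 gives the rate $n^{-2m/(2m+1)}$ when $T(h_0)$ is finite, with no corresponding lower bound. For $m\ge2$, however, $T(h_0)$ is finite only if $h_0$ is constant. It is thus left open what (1.1) achieves when there is a threshold to estimate, and whether a larger $m$ helps.

We show that, for bounded $g$ and $|f_0|\ge\eta$, the worst-case exponent is $m/(2m-1)$. For $m=1$ this improves $2/3$ to $1$. For $m\ge2$ it is smaller than $2m/(2m+1)$, and it decreases to $1/2$. The lower bound (Theorem 4.7) concerns the misclassification error under one fixed distribution. It holds for all $\lambda$ at once, so it covers cross-validation and even an oracle choice of $\lambda$.

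The loss also occurs for simple distributions. Suppose that $g$ and $|f_0|$ are of order $|x-x_0|^\gamma$ and $|x-x_0|^\theta$, that $\sup|f_0|<1$, and that there is a threshold other than $x_0$. For $m\ge2$ and $\theta+\gamma>0$, the best $L_1$ excess risk attainable by (1.1) is then of exact order $n^{-\rho}$, where

$$\rho:=\frac{1+\theta+\gamma}{1+2\theta+\gamma+(1-1/m)(\theta+\gamma)}.\tag{1.2}$$

For $\theta=\gamma=0$ the exact order is $(\log n)/n$ (Theorems 3.1 and 4.6). The same orders hold for the misclassification error if the jump at that threshold is asymmetric and $\lambda$ is kept below a constant.

On $[-1,1]$ the $L_1$ loss is the hinge loss. Upper bounds for penalized hinge loss minimization are given in [TvdG06], [SS07], [BBM08] and [ACL19], and the logistic loss with a total variation penalty is studied in [vdG20]. As noted in Section 3.3.1 of [BBM08], a comparison of penalties also needs lower bounds for the estimators themselves. We know of no earlier bounds of this kind for (1.1).

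Our proofs borrow three ideas. The decomposition into level sets in Theorem 2.4 is familiar from image analysis [CE05]. The local estimate in Lemma 4.1 uses the hole-filling method of elliptic regularity theory, see [Wid71] and [GG82]. The comparison of a random fluctuation with the cost of a sign change in Lemma 4.5 is in the spirit of Imry and Ma [IM75].

Section 2 contains the general upper bound, and Section 3 sharpens it in the setting of (1.2). Section 4 is devoted to lower bounds. We first study the minimizers locally, then treat large and small $\lambda$, and finally combine the two cases.

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $\lambda$ or $h$. We write $x\asymp y$ if $cy\le x\le Cy$. The law of the sample is denoted by $\mathbf P$, and limits are taken as $n\to\infty$. We ignore the null event that an observation falls on a threshold or on an endpoint of one of our partitions.

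## 2 A general upper bound

For $m=1$, $T(h)$ is the pointwise variation $\operatorname{Var}(h)$. For $m\ge2$, finiteness of $T(h)$ means that $h$ is continuous and that its $m$th distributional derivative $D^mh$ is a finite measure on $(0,1)$. We then write $T(h;I)$ for the mass of $|D^mh|$ on the interior of $I$.

Let $\mathcal H$ be the class of all $h:[0,1]\to[-1,1]$ with $T(h)<\infty$, and let $\mathcal M_n(\lambda)$ be the set of minimizers of (1.1) over $\mathcal H$. We use this class, rather than smooth functions, so that the minimum is attained. Attainment follows from Helly's theorem for $m=1$, and from Lemma 2.1 and the Arzelà–Ascoli theorem for $m\ge2$. In upper bounds, $\hat h_n$ is any measurable choice from $\mathcal M_n(\lambda)$.

Define the signed measures

$$\nu_n:=\frac1n\sum_{i=1}^nY_i\delta_{X_i},\qquad \zeta_n:=\nu_n-f_0g\,dx.$$

Then

$$L_n(h)=1-\int h\,d\nu_n,\qquad L_n(h)-L_n(h_0)=\Delta(h)+\int(h_0-h)\,d\zeta_n.\tag{2.1}$$

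For an interval $I$, let $\|\zeta\|_I$ be the supremum of $|\zeta(J)|$ over intervals $J\subset I$, and let $\|v\|_{BV(I)}:=\sup_I|v|+\operatorname{Var}_I(v)$. For absolutely continuous $v$, integration by parts gives

$$\Big|\int_Iv\,d\zeta\Big|\le\|\zeta\|_I\,\|v\|_{BV(I)}.\tag{2.2}$$

We begin with two standard estimates.

**Lemma 2.1** *Let $m\ge2$ and let $I$ have length $\ell$. Set $\bar v:=\ell^{-1}\int_I|v|$ and $\tau:=\ell^{m-1}T(v;I)$. With $C$ depending only on $m$,*

$$\max_{0\le j\le m-1}\ell^j\|v^{(j)}\|_{L_\infty(I)}+\|v\|_{BV(I)}\le C(\bar v+\tau).\tag{2.3}$$

*This remains true if $\bar v$ is the mean of $|v|$ over one half of $I$. If $|v|\le2$, then also*

$$\|v\|_{BV(I)}\le C(1+\tau^{1/m}).\tag{2.4}$$

**Proof** By scaling, take $I=[0,1]$. Let $\pi$ be the Taylor polynomial of degree $m-1$ of $v$ at $0+$. Then $|(v-\pi)^{(j)}|\le\tau$ for $j\le m-1$. All norms on the polynomials of degree at most $m-1$ are equivalent, which gives both versions of (2.3). Applying (2.3) on $k$ equal subintervals gives $\operatorname{Var}_I(v)\le C(k+k^{1-m}\tau)$ when $|v|\le2$. Take $k=\lfloor\tau^{1/m}\rfloor+1$. □

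**Lemma 2.2** *With absolute constants, for every interval $I$ and every $y>0$,*

$$\mathbf P(\|\zeta_n\|_I>y)\le C\exp\Big[-\frac{cny^2}{G(I)+y}\Big].$$

**Proof** Treat the two labels separately. By the quantile transformation, it suffices to bound $\sup_{t\le p}|U_n(t)-t|$, where $U_n$ is the uniform empirical distribution function and $p\le G(I)$. For $p\le1/2$, apply Doob's inequality to exponentials of the martingale $(U_n(t)-t)/(1-t)$, and use Bernstein's bound at $t=p$. For $p>1/2$, use the Dvoretzky–Kiefer–Wolfowitz inequality. See [SW86] for these facts. □

The next lemma reduces upper bounds to an inequality for the empirical process.

**Lemma 2.3** *Let $g\le\bar g$ and let $h_0$ have at most $K$ thresholds. Set $Q(h):=\Delta(h)+\lambda T(h)$. If*

$$\Big|\int(h_0-h)\,d\zeta_n\Big|\le\tfrac12Q(h)+W,\qquad\forall h\in\mathcal H,\tag{2.5}$$

*then $Q(\hat h_n)\le C\lambda^{1/m}+4W$, where $C$ depends only on $m$, $K$ and $\bar g$.*

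**Proof** By (2.1) and (2.5), $Q(\hat h_n)\le3Q(h)+4W$ for every $h\in\mathcal H$. Extend $h_0$ by constants to $\mathbb R$. Let $h$ be its convolution with a smooth probability kernel of bandwidth $w=\lambda^{1/m}$. Then $\Delta(h)\le Cw$ and $T(h)\le Cw^{1-m}$. □

**Assumption (M)** There are $\eta>0$ and $q\ge0$ such that $\int_A|f_0|\,dG\ge\eta\,G(A)^{1+q}$ for all Borel sets $A$.

This is the margin condition of [Tsy04]. The case $q=0$ is Assumption (B) of [Moh06]. Define $\kappa$ and $\rho_*$ by

$$\kappa:=\frac{1+q}{1+2q},\qquad \frac1{\rho_*}:=\frac1\kappa+1-\frac1m.\tag{2.6}$$

For $q=0$, one has $\rho_*=m/(2m-1)$.

**Theorem 2.4** *Let $m\ge1$. Suppose Assumption (M), let $g\le\bar g$, and let $h_0$ have at most $K$ thresholds. Set $r:=((\log n)/n)^{\rho_*}$, $n\ge2$. There are $B$ and $C$, depending only on $m,K,\bar g,\eta,q$, such that $\lambda=Br^m$ gives*

$$E\Delta(\hat h_n)\le Cr.$$

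**Proof** Put $\epsilon_n:=(\log n)/n$. Apply Lemma 2.2 to the at most $n^2$ intervals whose endpoints are $j/n$-quantiles of $G$. Every interval $J$ lies in one of these of mass at most $G(J)+2/n$. Hence, with probability at least $1-1/n$,

$$|\zeta_n(J)|\le C\big(\sqrt{G(J)\epsilon_n}+\epsilon_n\big)\quad\text{for all intervals }J.\tag{2.7}$$

Assume (2.7), take $h\in\mathcal H$, and let $v:=|h-h_0|$, so that $h_0-h=h_0v$. For almost every $u$, the set $A_u:=\{v>u\}$ is a union of finitely many intervals on each of which $h_0$ is constant. Let $k_u$ be the least number of such intervals. The coarea formula and (2.4) give

$$V:=\int_0^2k_u\,du\le2(K+1)+\operatorname{Var}(h)\le C(1+T(h)^{1/m}).$$

For $m=1$ the last step is trivial. By (2.7) and two applications of the Cauchy–Schwarz inequality,

$$\Big|\int h_0v\,d\zeta_n\Big|\le C\int_0^2\big(\sqrt{k_uG(A_u)\epsilon_n}+k_u\epsilon_n\big)du\le C\Big(V\epsilon_n\int v\,dG\Big)^{1/2}+CV\epsilon_n.$$

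Assumption (M) for the sets $A_u$, together with Jensen's inequality, gives $\Delta(h)\ge\eta2^{-q}(\int v\,dG)^{1+q}$. By Young's inequality, the last display is therefore at most

$$\tfrac12\Delta(h)+C\big((V\epsilon_n)^\kappa+V\epsilon_n\big).$$

Let $\tau:=r^{m-1}T(h)$. Since $\epsilon_n=r^{1/\kappa+1-1/m}$ and $r\le1$, we have $V\epsilon_n\le Cr^{1/\kappa}(1+\tau^{1/m})$. Consequently

$$(V\epsilon_n)^\kappa+V\epsilon_n\le Cr(1+\tau)=Cr+Cr^mT(h).$$

For large $B$, (2.5) holds with $W=Cr$, and Lemma 2.3 applies. When (2.7) fails, use $\Delta\le2$. □

For $m=1$ the exponent is $\kappa$, which is the exponent of the lower bound in Section 5.2 of [Moh06]. The case $m=1$, $q=0$ is essentially her Theorem 3.2, read through level sets.

## 3 An application: one point of degeneracy

From now on $m\ge2$. We allow the density and the margin to vanish at one point, which may or may not be a threshold.

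**Assumption (D)** There are $x_0\in[0,1]$ and $\theta,\gamma\ge0$ such that, for almost all $x\in[0,1]$,

$$g(x)\asymp|x-x_0|^\gamma,\qquad|f_0(x)|\asymp|x-x_0|^\theta.$$

Write $\sigma:=\theta+\gamma$. With $\rho$ as in (1.2), set

$$r_n:=n^{-\rho}\ \text{ if }\sigma>0,\qquad r_n:=(\log n)/n\ \text{ if }\sigma=0.$$

For $\sigma>0$, define $x_n$ by $x_n^{1+\sigma}=r_n$. Then (1.2) says that

$$n\,x_n^{\gamma+2\theta}\,x_n^{1+(1-1/m)\sigma}=1.\tag{3.1}$$

**Theorem 3.1** *Suppose Assumption (D). Take $\lambda=r_n^m$ if $\sigma>0$, and $\lambda=(Br_n)^m$ with $B$ a large constant if $\sigma=0$. Then $E\Delta(\hat h_n)\le Cr_n$.*

**Proof** We may assume that $n$ is large. First let $\sigma>0$, and set

$$d(x):=\max(|x-x_0|,x_n),\qquad b(x):=(\lambda/d(x)^\sigma)^{1/m}\le x_n.$$

Divide each interval of constancy of $h_0$ into cells $I$ with $1\le\int_Idx/b(x)\le2$. Each cell has length at most $2x_n$, so $d$ varies on it by a factor of at most $3$. With $d_I:=\inf_Id$, we get

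$$|I|\asymp(\lambda/d_I^\sigma)^{1/m},\qquad e_I:=\lambda|I|^{1-m}\asymp d_I^\sigma|I|.$$

Take $h\in\mathcal H$ and $v:=|h-h_0|$. Let $\bar v_I$ and $\tau_I$ be as in Lemma 2.1. By Assumption (D),

$$\sum_Ie_I\tau_I\le\lambda T(h),\qquad\sum_Ie_I\bar v_I\le C\int d^\sigma v\,dx\le C(\Delta(h)+r_n).\tag{3.2}$$

Put $Z_I:=\|\zeta_n\|_I$ and let $\delta>0$. If $Z_I\le\delta e_I$, then (2.2) and (2.3) give

$$\Big|\int_Iv\,d\zeta_n\Big|\le C\delta e_I(\bar v_I+\tau_I).$$

If $Z_I>\delta e_I$, then (2.2), (2.4) and $m\ge2$ give

$$\Big|\int_Iv\,d\zeta_n\Big|\le CZ_I(2+\sqrt{\tau_I})\le\delta e_I\tau_I+\frac{CZ_I^2}{\delta e_I}.$$

Fix $\delta$ small and sum over the cells. By (3.2), condition (2.5) holds with

$$W=Cr_n+C\sum_Ie_I\,(Z_I/e_I)^2\,\mathbb 1(Z_I>\delta e_I).$$

It remains to bound $EW$. By (3.1),

$$y_I:=nd_I^{\gamma+2\theta}|I|\asymp(d_I/x_n)^\beta,\qquad\beta:=\gamma+2\theta-\sigma/m>0.$$

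In particular $y_I\ge c$. Both $G(I)$ and $e_I$ are at most $Cd_I^\gamma|I|$. Lemma 2.2 therefore gives $\mathbf P(Z_I>te_I)\le Ce^{-cty_I}$ for $t\ge\delta$. Integrating this tail bound,

$$EW\le Cr_n+C\sum_Ie_Ie^{-cy_I}\le Cr_n+C\int_0^1d^\sigma e^{-c(d/x_n)^\beta}dx\le Cr_n.$$

Now apply Lemma 2.3.

For $\sigma=0$, repeat the argument with $d\equiv1$. Then $y_I\asymp B\log n$, with constants that do not depend on $B$. Hence $\sum_Ie_Ie^{-cy_I}\le C/n$ for large $B$. □

## 4 Lower bounds

A jump of $f_0$ can be located accurately only if $\lambda$ is small. A small $\lambda$, in turn, lets the estimator follow the noise where the observations are sparse or uninformative. To turn this into a bound on the misclassification error, we must control the sign of a minimizer on a short interval using only the observations in that interval.

### 4.1 General theory

This subsection is deterministic. All measures are finite measures on $(-1,1)$, and $\|\cdot\|:=\|\cdot\|_{(-1,1)}$.

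**Definition** Let $\nu$ be a signed measure. A function $h:[-1,1]\to[-1,1]$ with $T(h)<\infty$ is *$\nu$-minimal* if

$$T(h)-\int h\,d\nu\le T(\tilde h)-\int\tilde h\,d\nu$$

for every $\tilde h:[-1,1]\to[-1,1]$ with $T(\tilde h)<\infty$ that agrees with $h$ near $\pm1$.

Let $\hat h\in\mathcal M_n(\lambda)$ and $[z-\ell,z+\ell]\subset[0,1]$. By (2.1),

$$t\mapsto\hat h(z+\ell t)\ \text{ is $\nu$-minimal for }\ \nu(A):=\frac{\ell^{m-1}}\lambda\,\nu_n(z+\ell A).\tag{4.1}$$

A minimal function can be restricted and rescaled in the same way, with $\lambda=1$. Also, $-h$ is $(-\nu)$-minimal whenever $h$ is $\nu$-minimal.

The following estimate is our main tool. Its constant depends neither on $\mu$ nor on the behaviour of $h$ near $\pm1$.

**Lemma 4.1** *Let $h$ be $\nu$-minimal, where $\nu=\mu+\zeta$, $\mu\ge0$ and $\|\zeta\|\le B$. There is $C_0$, depending only on $m$ and $B$, such that*

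$$T(h;[-\tfrac12,\tfrac12])+\int_{(-1/2,1/2)}(1-h)\,d\mu\le C_0,$$

*and $h$ is $C_0$-Lipschitz on $[-\frac12,\frac12]$.*

**Proof** Let $v:=1-h\in[0,2]$, and consider the bounded nondecreasing function

$$F(s):=T(h;[-s,s])+\int_{(-s,s)}v\,d\mu.$$

Take $1/2\le s<t<1$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[-s,s]$ and to $1$ in a neighbourhood of $\{|x|\ge t\}$, with $|\chi^{(j)}|\le C(t-s)^{-j}$ for $j\le m$. Comparison with $\tilde h:=1-\chi v$ gives

$$T(h;[-t,t])+\int(1-\chi)v\,d\nu\le T(\chi v;[-t,t]).\tag{4.2}$$

By (2.2) and (2.4), the left side is at least $F(s)-CB(1+F(t)^{1/m})$.

For the right side, use

$$D^m(\chi v)=\chi D^mv+\sum_{j=0}^{m-1}\binom mj\chi^{(m-j)}v^{(j)}\,dx.$$

Inside $(-t,t)$, this measure is carried by $A:=\{s<|x|<t\}$. We have $T(h;A)\le F(t)-F(s)$. By (2.3), almost everywhere on $A$,

$$|v^{(j)}|\le C(t-s)^{-j}\big(1+(t-s)^{m-1}T(h;A)\big).$$

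So the right side of (4.2) is at most $C'(F(t)-F(s))+C'(t-s)^{1-m}$, with $C'$ depending only on $m$.

Since $m\ge2$, Young's inequality bounds $CB(1+F(t)^{1/m})$ by $\frac12F(t)$ plus a constant depending on $m$ and $B$. Moving $C'F(s)$ to the left, we obtain

$$F(s)\le\alpha F(t)+C(t-s)^{1-m},\qquad\alpha:=\frac{C'+1/2}{C'+1}<1.$$

Choose $\xi\in(0,1)$ with $\xi^{m-1}>\alpha$, and iterate along $s_j:=1-\xi^j/2$. As $F$ is bounded,

$$F(1/2)\le C\sum_{j\ge0}(\alpha\xi^{1-m})^j\le C.$$

The Lipschitz bound follows from (2.3). □

**Lemma 4.2** *There is $C_1$, depending only on $m$, with the following property. Let $h$ be $\nu$-minimal, where $\nu(J)\ge-1$ for all intervals $J$ and $\nu((-\frac12,\frac12))\ge C_1$. Then $h>0$ on an interval of length $1/C_1$.*

**Proof** Let $N(x):=\nu((-1,x])$ and $N^*(x):=\sup_{-1\le y\le x}N(y)$. Then $-1\le N-N^*\le0$. Hence $\nu=\mu+\zeta$ with $\mu:=dN^*\ge0$ and $\|\zeta\|\le1$.

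Take $C_0$ from Lemma 4.1 with $B=1$, and set $C_1:=3C_0+2$. Then $\mu((-\frac12,\frac12))\ge3C_0+1$, so $h>1/2$ at some point of $(-\frac12,\frac12)$. The Lipschitz bound completes the proof. □

Next we find the value of a minimal function at a jump of the density of $\nu$.

**Lemma 4.3** *There is $C_2\ge1$, depending only on $m$, with the following property. Let $A_+,A_->0$, $M:=A_++A_-$ and $\phi:=A_+\mathbb 1_{(0,1)}-A_-\mathbb 1_{(-1,0)}$. There is $\delta=\delta(m,M)\in(0,1]$ such that every $\nu$-minimal $h$ with $\|\nu-\phi\,dx\|\le\delta$ satisfies*

$$|Mh(0)-(A_+-A_-)|\le C_2.$$

**Proof** In this proof $C$ depends only on $m$, and $C_M$ only on $m$ and $M$. Apply Lemma 4.1 to $h$ on $[0,1]$ and to $-h$ on $[-1,0]$. With $U:=\{1/4<|x|<3/4\}$, we get

$$T(h;U)+\int_U|\phi(x)|\,|h(x)-\operatorname{sign}x|\,dx\le C.\tag{4.3}$$

By (2.3), the functions $h,h',\dots,h^{(m-1)}$ are bounded by $C$ and have variation at most $C$ on both components of $U$. Combining this with Lemma 4.1 for $\mu=0$ and $B=M+1$, we see that $h$ is $C_M$-Lipschitz on $[-\frac34,\frac34]$.

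We now shift $h$ near the origin. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac38,\frac38]$ and to $0$ outside $[-\frac58,\frac58]$. For $|s|<1/8$, the function

$$h_s:=\chi\,h(\cdot+s)+(1-\chi)h$$

takes values in $[-1,1]$. By the Leibniz rule,

$$T(h_s)-T(h)\le\int(\chi(\cdot-s)-\chi)\,d|D^mh|+C\sum_{j=0}^{m-1}\int_{3/8\le|x|\le5/8}|h^{(j)}(x+s)-h^{(j)}(x)|\,dx.$$

Both terms involve only the restriction of $h$ to $U$, and both are at most $C|s|$. Minimality and (2.2) now give

$$\int(h_s-h)\phi\,dx\le C|s|+C_M\delta.\tag{4.4}$$

The left side equals $\int_0^s\Phi(t)\,dt$, where, by integration by parts,

$$\Phi(t):=\int\chi(x)\phi(x)h'(x+t)\,dx=-Mh(t)-\int\chi'(x)\phi(x)h(x+t)\,dx.$$

By (4.3), replacing $h(x+t)$ by $\operatorname{sign}x$ changes the last integral by at most $C$. Moreover $-\int\chi'|\phi|=A_+-A_-$. Writing $\Gamma:=A_+-A_--Mh(0)$, we thus have $|\Phi(t)-\Gamma|\le C+C_M|t|$.

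Give $s$ the sign of $\Gamma$. Then (4.4) yields

$$|\Gamma|\le C+C_M|s|+C_M\delta/|s|.$$

Choose first $|s|$ and then $\delta$ so that each of the last two terms is at most $1$. □

### 4.2 Large and small penalties

**Lemma 4.4** *Let $g$ be bounded, and let $a$ be a threshold near which $|f_0|g$ is bounded away from zero. Let $w_n\to0$ and $nw_n\to\infty$.*

*(i) With probability tending to one, $\Delta(\hat h)\ge cw_n$ for all $\lambda\ge w_n^m$ and all $\hat h\in\mathcal M_n(\lambda)$.*

*(ii) Suppose also that $|f_0|g$ has one-sided limits $\alpha_+\ne\alpha_-$ at $a$. There is $\lambda_0>0$ such that, with probability tending to one, $\mathcal E(\hat h)\ge cw_n$ for all $\lambda\in[w_n^m,\lambda_0]$ and all $\hat h\in\mathcal M_n(\lambda)$.*

**Proof** By symmetry, let $h_0=1$ just to the right of $a$. Choose $\ell_0$ so that $[a-\ell_0,a+\ell_0]\subset[0,1]$ contains no other threshold and $|f_0|g\ge c$ on it. Set

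$$\omega_n:=\sup_{\ell\ge w_n}\ell^{-1}\|\zeta_n\|_{[a-\ell,a+\ell]}.$$

Lemma 2.2 gives $E\|\zeta_n\|_I\le C(\sqrt{G(I)/n}+1/n)$. Summing over $\ell=2^jw_n$, we find $E\omega_n\le C(nw_n)^{-1/2}\to0$.

(i) Suppose $\omega_n\le1$. Apply (4.1) with $z=a$ and $\ell=\min(\lambda^{1/m},\ell_0)$, which is at least $w_n$ for large $n$. Then $\|\nu\|\le2\sup g+1$. By Lemma 4.1 with $\mu=0$, we have $|\hat h(x)-\hat h(a)|\le1/2$ for $|x-a|\le c\ell$. Hence $|\hat h-h_0|\ge1/2$ on one half of this interval.

(ii) Choose $\Lambda\ge1$ with $\Lambda^m|\alpha_+-\alpha_-|\ge2C_2$. Put $A_\pm:=\Lambda^m\alpha_\pm$, and take $M$, $\phi$ and $\delta$ from Lemma 4.3. Decrease $\ell_0$, if necessary, so that $|f_0|g$ is within $\delta/(4\Lambda^m)$ of $\alpha_\pm$ on the corresponding side of $a$, up to distance $\ell_0$. Define

$$\lambda_0:=(\ell_0/\Lambda)^m.\tag{4.5}$$

Suppose $\Lambda^m\omega_n\le\delta/2$. For $w_n^m\le\lambda\le\lambda_0$, apply (4.1) with $z=a$ and $\ell=\Lambda\lambda^{1/m}$. The factor $\ell^{m-1}/\lambda$ equals $\Lambda^m/\ell$, so $\|\nu-\phi\,dx\|\le\delta$.

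Lemma 4.3 gives $|\hat h(a)|\ge C_2/M$. By the Lipschitz bound of Lemma 4.1, $\hat h$ keeps a strict sign on $[a-c\ell,a+c\ell]$. One half of this interval is misclassified. □

**Lemma 4.5** *Let $R_n\subset[0,1]$ be intervals, $g_n>0$ and $0<f_n\le1$. Suppose that on $R_n$ the rule $h_0$ is constant, $g\asymp g_n$, $|f_0|\asymp f_n$ and $|f_0|\le1-c$. Set $b_n:=1/(ng_nf_n^2)$, and suppose that $|R_n|/b_n\ge n^{c}$ for large $n$. Then, with probability tending to one,*

$$\mathcal E(\hat h)\ge cf_ng_n|R_n|\qquad\text{for all }0<\lambda\le cf_ng_nb_n^m\text{ and all }\hat h\in\mathcal M_n(\lambda).$$

**Proof** By symmetry, let $h_0=-1$ on $R_n$. Write $S:=n\nu_n$. Let $j_n$ be the largest integer with $2^{j_n}\le f_n^{-2}$. Since $f_n^{-2}\le ng_n|R_n|\le Cn$, we have $j_n\le C\log n$.

For $0\le j\le j_n$, cut $R_n$ into blocks of length $2^j/(ng_n)$, discarding the remainder, and set $s_j:=2^{j/2}$. At level $j\ge1$, call a block $I$ *good* if

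$$S(I)\ge s_j\quad\text{and}\quad\|S\|_I\le C_3s_j,$$

where $C_3$ is chosen below. At level $0$, call it good if it contains an observation and all its labels are $+1$.

For the moment, let the sample size be Poisson with mean $n$. Disjoint blocks are then independent. The numbers $N_\pm$ of labels $\pm1$ in a block are independent Poisson variables, with

$$EN_\pm\asymp s_j^2,\qquad0\le EN_--EN_+\le Cs_j^2f_n\le Cs_j.$$

The events $N_-\le EN_-$ and $N_+\ge EN_++(C+1)s_j$ have probabilities bounded away from zero. This follows from the central limit theorem for large $j$, and is immediate for bounded $j$. Thus $S(I)\ge s_j$ with probability at least $2p$, for a constant $p>0$.

By Kolmogorov's maximal inequality, we can fix $C_3$ so that $\|S\|_I>C_3s_j$ has probability at most $p$. After decreasing $p$ to cover level $0$, every block is good with probability at least $p$.

Fix an integer $k\ge2^mC_1C_3$. Group the blocks of level $j$ into disjoint windows of $4k$ consecutive blocks. A window has half-length $\ell_j:=2k\,2^j/(ng_n)$. Call it good if all its blocks are good.

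Each level has at least $cn^c$ windows. By Chernoff's bound, outside an event of probability at most $C(\log n)\exp(-cn^c)$, at least a fraction $p^{4k}/2$ of the windows is good at every level. Conditioning the sample size to equal $n$ multiplies this probability by at most $C\sqrt n$. So the same property holds for the original sample with probability tending to one.

Consider a good window of level $j$. Its middle half has $S$-measure at least $2ks_j$. Every subinterval $J$ has $S(J)\ge-2C_3s_j$, and even $S(J)\ge0$ if $j=0$. The measure in (4.1) is the image of $S/(n\lambda\ell_j^{1-m})$. Put

$$\lambda^{(j)}:=2C_3s_j\ell_j^{m-1}/n.$$

By the choice of $k$, Lemma 4.2 applies whenever $\lambda^{(j)}\le\lambda\le2^m\lambda^{(j)}$. At level $0$ it applies whenever $0<\lambda\le2^m\lambda^{(0)}$. Since $\lambda^{(j+1)}/\lambda^{(j)}=2^{m-1/2}$, these ranges cover $(0,\lambda^{(j_n)}]$, and

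$$\lambda^{(j_n)}\asymp b_n^{m-1}/(nf_n)=f_ng_nb_n^m.$$

For each such $\lambda$ there is therefore a level at which $\hat h>0$ on a fixed fraction of every good window. Hence $\hat h$ misclassifies a subset of $R_n$ of length at least $c|R_n|$. □

### 4.3 Optimality of the rates

We first show that Theorem 3.1 is sharp for individual distributions.

**Theorem 4.6** *Let $m\ge2$. Suppose Assumption (D), let $\sup|f_0|<1$, and let $h_0$ have a threshold $a\ne x_0$. There is $c>0$ such that, with probability tending to one,*

$$\Delta(\hat h)\ge cr_n\qquad\text{for all }\lambda>0\text{ and all }\hat h\in\mathcal M_n(\lambda).$$

*Suppose in addition that $|f_0|g$ has different one-sided limits at $a$. Then there are $c,\lambda_0>0$ such that, with probability tending to one,*

$$\mathcal E(\hat h)\ge cr_n\qquad\text{for all }0<\lambda\le\lambda_0\text{ and all }\hat h\in\mathcal M_n(\lambda).$$

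**Proof** We have $nr_n\to\infty$, so Lemma 4.4 applies with $w_n$ equal to any constant multiple of $r_n$. It remains to show that, with probability tending to one, $\mathcal E(\hat h)\ge cr_n$ for all $\lambda\le cr_n^m$.

Let $\sigma>0$. Take $R_n=[x_0+x_n,x_0+2x_n]$, or its mirror image if $x_0=1$. Put $g_n=x_n^\gamma$ and $f_n=x_n^\theta$. By (3.1), $b_n=x_n^{1+(1-1/m)\sigma}$, so $|R_n|/b_n$ is a positive power of $n$. Furthermore,

$$f_ng_n|R_n|=r_n,\qquad f_ng_nb_n^m=r_n^m.$$

The claim follows from Lemma 4.5.

Let $\sigma=0$. Cut a fixed interval on which $h_0=-1$ into windows of half-length $\ell=\epsilon(\log n)/n$. Call a window good if it contains no label $-1$ and its middle half contains at least $n\ell$ labels $+1$. In the Poisson model this has probability at least $e^{-Cn\ell}$, which exceeds $n^{-1/2}$ for small $\epsilon$.

Thus, in the original sample, a good window exists outside an event of probability at most $C\sqrt n\exp(-c\sqrt n/\log n)$. By (4.1) and Lemma 4.2, it contains a misclassified interval of length $\ell/C_1$ whenever $\lambda\le\ell^m/C_1$. □

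When $\sigma=0$, the point $x_0$ plays no role, and any threshold may serve as $a$. We make no claim about $\mathcal E$ when all jumps are symmetric.

Our main result shows that a single distribution attains the exponent of Theorem 2.4. It concerns the misclassification error and places no restriction on $\lambda$.

**Theorem 4.7** *Let $m\ge2$ and $q\ge0$, and let $\rho_*$ be as in (2.6). There is a distribution with one threshold, with $g\le4/3$, and satisfying Assumption (M) with exponent $q$, such that with probability tending to one*

$$\mathcal E(\hat h)\ge\frac{c\,n^{-\rho_*}}{\log^2n}\qquad\text{for all }\lambda>0\text{ and all }\hat h\in\mathcal M_n(\lambda).$$

**Proof** Let $\psi(x):=\min(e^{4-1/x},1)$ and $g:=\psi/\int_0^1\psi$. On $[\frac14,1]$, $g$ equals a constant in $[1,\frac43]$. With $\epsilon\in(0,\frac14]$ to be chosen, set

$$f_0:=-\epsilon\psi^q\ \text{ on }(0,\tfrac12),\qquad f_0:=\tfrac12\ \text{ on }[\tfrac12,1].$$

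We have $G([0,x])\le\psi(x)$, and so $|f_0(x)|\ge\epsilon\,G([0,x])^q$. Since $G([0,X])$ is uniformly distributed, Assumption (M) holds with $\eta=\epsilon/(1+q)$. Write $r:=n^{-\rho_*}$. We distinguish three ranges of $\lambda$.

*Small $\lambda$.* Put $g_n:=r^{1/(1+q)}$, $f_n:=g_n^q$ and $R_n:=\{g_n\le\psi\le2g_n\}$. Then $|R_n|\asymp1/\log^2n$ and $f_ng_n=r$. By (2.6), $b_n=1/(nr^{1/\kappa})=r^{1-1/m}$, so $f_ng_nb_n^m=r^m$. Lemma 4.5 gives $\mathcal E(\hat h)\ge cr/\log^2n$ for all $\lambda\le cr^m$.

*Intermediate $\lambda$.* Since $\rho_*<1$, Lemma 4.4(ii) applies with $a=1/2$. It gives $\mathcal E(\hat h)\ge cr$ for the remaining $\lambda\le\lambda_0$. Here $\alpha_+-\alpha_-\ge1/4$, and $|f_0|g$ is constant on $(\frac14,\frac12)$ and on $(\frac12,\frac34)$. In (4.5) we may therefore take $\Lambda^m=8C_2$ and $\ell_0=1/4$. In particular, $\lambda_0$ depends only on $m$.

*Large $\lambda$.* Let $\lambda\ge\lambda_0$ and $v:=1-\hat h$. Comparison with the constant function $1$ gives $\int v\,d\nu_n+\lambda T(v)\le0$. By (2.2) and (2.3),

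$$\frac12\int_{1/2}^1v\,dx+\lambda_0T(v)\le2\epsilon+C\|\zeta_n\|_{[0,1]}(1+T(v)).$$

With probability tending to one, $C\|\zeta_n\|_{[0,1]}\le\min(\epsilon,\lambda_0/2)$. Then $\int_{1/2}^1v\,dx+\lambda_0T(v)\le6\epsilon$. The second version of (2.3) gives $\sup v\le C\epsilon$, with $C$ depending only on $m$.

Fix $\epsilon$ so that $C\epsilon<1$. Then $\hat h>0$ everywhere, and all of $(0,\frac12)$ is misclassified. □

**Corollary 4.8** *For $m\ge2$, the rate $n^{-2m/(2m+1)}$ of [Moh06, Corollary 4.2] does not extend to Bayes rules with one threshold, even if $g$ is bounded, $|f_0|\ge\eta>0$, and $\lambda$ is chosen by an oracle. The lower bound of Theorem 4.7 also holds for all minimizers of $L_n+\varphi(T)$, where $\varphi$ is differentiable with $\varphi'>0$ on $[0,\infty)$ and may depend on the data.*

**Proof** The first statement is Theorem 4.7 with $q=0$, because $m/(2m-1)\le2/3<2m/(2m+1)$.

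For the second, let $\hat h$ be such a minimizer and let $h\in\mathcal H$. Since $L_n$ is affine, $T$ is convex and $\varphi$ is increasing, the function

$$t\mapsto(1-t)L_n(\hat h)+tL_n(h)+\varphi\big((1-t)T(\hat h)+tT(h)\big)$$

attains its minimum over $[0,1]$ at $t=0$. Differentiation at $0$ shows that $\hat h\in\mathcal M_n(\lambda)$ with $\lambda=\varphi'(T(\hat h))$. □

**Corollary 4.9** *Under all the conditions of Theorem 4.6, the rates for $\Delta$ and for $\mathcal E$ (the latter with $\lambda\le\lambda_0$) include the following.*

| Distribution | $(\theta,\gamma)$ | Attained with $m=1$ | Exact best order for $m\ge2$ |
|---|---|---|---|
| Density and margin bounded below | $(0,0)$ | $(\log n)/n$ | $(\log n)/n$ |
| $g(x)=2x$, margin bounded below | $(0,1)$ | $(\log n)/n$ | $n^{-2m/(3m-1)}$ |
| Uniform feature, one jump and one linear sign change of $f_0$ | $(1,0)$ | $((\log n)/n)^{2/3}$ | $n^{-2m/(4m-1)}$ |

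*Whenever $\theta+\gamma>0$, every order $m\ge2$ loses a power of $n$ against $m=1$, and this power increases with $m$.*

**Proof** For any set $A$, at least half of its $G$-mass lies at distance at least $cG(A)^{1/(1+\gamma)}$ from $x_0$. Hence Assumption (D) implies Assumption (M) with $q=\theta/(1+\gamma)$. For $m=1$, Theorem 2.4 then gives the exponent $(1+\theta+\gamma)/(1+2\theta+\gamma)$, which is (1.2) at $m=1$. The rest follows from Theorems 3.1 and 4.6. □
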